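# Repeated Data Sharing between Randomly Matched Competitors: The Leverage of Small Mandates

Claude

*Autonomous unpublished manuscript*

## Abstract

Two competitors can both profit from pooling their training data if their datasets are of similar size. We ask what such deals add up to when repeated across an industry, and what a regulator can change. In our model, a continuum of initially identical firms meet in random pairs, exchange data without payments, and compete in a duopoly with substitute goods and power-law learning curves. We allow every negotiation scheme that is voluntary and is efficient between firms of nearly equal size.

Unconditional pooling would make datasets grow like $e^t$. We prove that any positive degree of competition reduces this to $\exp(\Theta(\sqrt t))$ and makes the firms unboundedly unequal. We then determine the growth exponent, up to a constant factor, for every mandate that requires a random, size-independent fraction of data to be shared. Requiring a small fraction $\varepsilon$ in every meeting restores exponential growth at rate $\Theta(1/\log(1/\varepsilon))$. Requiring everything in a fraction $\varepsilon$ of the meetings gives $\Theta(\sqrt\varepsilon)$. Without voluntary deals, either mandate gives only $\varepsilon$. Finally, for $m$ unregulated myopic firms with overlapping datasets and all-or-nothing sharing, the median firm needs $\Theta(\log^2 m)$ meetings to collect $m^\delta$ datasets for small fixed $\delta$, against $O(\log m)$ without competition.

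## 1 Introduction

A firm that gives data to a rival improves the rival's model, so it will want something in return. Tsoy and Konstantinov (2023) quantified this trade-off in a standard oligopoly. Two firms pool their data when the smaller dataset is large enough relative to the larger one. If partial sharing is possible, a much smaller firm gives up all its data and receives almost none. They conclude that competitors may collaborate without outside intervention, and they name the evaluation of regulation as an open direction.

Their analysis takes the dataset sizes as given. Over time, however, the sizes are themselves the result of earlier deals. A firm that finds suitable partners early becomes too large to deal with the firms that did not. Thus, *data sharing needs firms of similar size, but it also makes their sizes differ*. To judge whether regulation is needed, one has to know how these two effects balance.

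**Our contributions** We embed the two-firm game in a random matching process and determine this balance.

- For a continuum of firms, we find the order of the logarithm of the dataset size under every size-independent mandate and every voluntary, locally efficient scheme (Theorem 1). It is $\sqrt t+\lambda_\nu t$, where $\lambda_\nu$ is an explicit function of the mandate $\nu$.
- Without a mandate, we find the distribution of sizes up to constant factors in a wide range (Theorem 2). We also show that an inefficient voluntary scheme can produce much faster growth than every efficient one (Proposition 1).
- For all-or-nothing sharing among finitely many myopic firms, we prove that the slowdown persists when overlaps between datasets are counted exactly (Theorem 3).

Product similarity, task difficulty and the type of competition determine the outcome of a single negotiation. In our bounds they affect only the constants.

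## 2 Related work

**Data sharing between competitors** Our market model and our two basic schemes come from Tsoy and Konstantinov (2023). Tang et al. (2026) study the core of a one-shot exchange, and Colin-Mourre et al. (2026) study Pareto-optimal, strategyproof contracts. Yang and Kandasamy (2026) design protocols that propose pairwise exchanges over several rounds. Tong and Manea (2026) analyze a two-period market in which deployment generates data. We study the long-run outcome of uncoordinated deals, in which the data acquired in one deal determines the terms of the next.

**Diffusion of knowledge** Barter of know-how between rivals was documented by von Hippel (1987). Random meetings are a standard model of knowledge diffusion (Lucas and Moll, 2014), in which learning does not require the consent of the better informed party. Unconditional pairwise exchange informs all $m$ participants after $O(\log m)$ meetings each (Boyd and Steele, 1979).

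**Burgers-type equations** The closest mathematical results concern the lattice equation $\dot f_k=f_{k-1}^2-f_k^2$ (Ben-Naim and Krapivsky, 2012). Our model reduces to it when there is no mandate and only firms of exactly equal size pool. Herrmann et al. (2016) prove that its solutions spread over $\sqrt t$ sites with a triangular profile. Building on van Dongen and Ernst (1988), they also give formal arguments for the same scale in a class of coagulation equations. The $\sqrt t$ heuristic is due to this literature.

The lattice proof uses a maximum principle, which is unavailable for our schemes. They may depend arbitrarily on time and may let larger firms pull smaller ones forward, and mandates add jumps of unbounded length. Our substitute is Lemma 4. Its iteration resembles the doubling arguments of Poláčik et al. (2007). Our barrier arguments follow the touching method for Hamilton–Jacobi equations, and we use a standard martingale approximation for finite populations (Darling and Norris, 2008).

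## 3 Repeated data-sharing problem

### 3.1 Running example

Consider many freight carriers, each training a routing model on delivery records. From time to time, two of them serve the same local market. Before competing there, they may exchange records. Each keeps what it receives and can use or trade it later.

### 3.2 Market model and data impact

A firm with $n\ge1$ units of data has expected marginal cost $a+bn^{-\beta}$, where $\beta\in(0,1]$. Two firms that meet face inverse demand $p_i=1-q_i-\gamma q_{-i}$, where $\gamma\in(0,1)$. Put $\sigma=\gamma/2$ for Cournot competition and $\sigma=\gamma/(2-\gamma^2)$ for Bertrand competition, so that $\sigma\in(0,1)$. By the standard duopoly formulas (Tsoy and Konstantinov, 2023, Lemmas 2 and 3), the equilibrium profit against a rival with $n'$ units is a positive constant times

$$\Pi(n,n')=\big(\omega-bn^{-\beta}+\sigma b\,n'^{-\beta}\big)^2,\qquad \omega=(1-\sigma)(1-a).$$

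We assume $0<b<\omega$, so that both firms produce. A firm therefore gains from an exchange exactly when its own cost reduction exceeds $\sigma$ times that of its rival.

### 3.3 Meetings and mandates

There is a continuum of firms, each starting with one unit of data. Each firm meets independent random partners at rate one. The partners' datasets are treated as disjoint; Section 6 considers overlaps.

A *mandate* is a probability distribution $\nu$ on $[0,1]$. In each meeting, an independent $\mu\sim\nu$ is drawn, and each firm must hand over a fraction $\mu$ of its data. Firms with sizes $n,n'$ thus have default sizes

$$d=n+\mu n',\qquad d'=n'+\mu n .$$

The point mass $\nu=\delta_0$ means no regulation.

### 3.4 Collaboration scheme

A *scheme* is a measurable function $S_t(n,n',\mu)\in[d,n+n']$, giving the size with which the first firm leaves a meeting at time $t$. We write $S=S_t(n,n',\mu)$ and $S'=S_t(n',n,\mu)$. The size $N_t$ of a random firm satisfies $N_0=1$ and, for bounded measurable $\varphi$ and almost every $t$,

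$$\frac{d}{dt}\mathbb E\varphi(N_t)=\mathbb E\big[\varphi(S_t(N_t,N_t',\mu))-\varphi(N_t)\big],\tag{1}$$

where $N_t'$ is an independent copy of $N_t$. The right-hand side is Lipschitz in total variation, so (1) determines the law of $N_t$.

**Definition 1.** A scheme is *voluntary* with constant $M\ge1$ if, in every meeting,
$$\sigma\big(d'^{-\beta}-S'^{-\beta}\big)\le M d^{-\beta}.$$
It is *locally efficient* with constant $\kappa>0$ if $\max(S,S')=n+n'$ whenever $\max(n/n',n'/n)\le1+\kappa$.

The first condition bounds the harm that a firm accepts by a multiple of what it could save with unlimited data. The second says that two nearly equal firms continue until one of them has nothing more to give. Both follow from ordinary rationality (see Appendix B.1).

**Lemma 1.** The following schemes are voluntary and locally efficient.

1. *Full sharing*, under any mandate: the firms pool all data if neither's current profit falls below its default value, and otherwise keep the default.
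2. *Partial sharing*, under any mandate: the outcome is individually rational and Pareto optimal for current profits. This includes the Nash bargaining solution.
3. *Forward-looking sharing*, without a mandate: the firms discount at rate $r>0$ and take the population's evolution as given. Each accepts only deals that are at least as good as never sharing again. Continuation values are nondecreasing in own data, and the outcome is Pareto optimal for total payoffs.

Throughout, $c$ and $C$ are positive constants that depend only on $\sigma,\beta,M,\kappa$. They may change between occurrences and do not depend on $\nu$.

## 4 Data sharing under a mandate

Define the *strength* of a mandate by

$$\lambda_\nu=\sup\big\{\lambda\in(0,1]:\ \Pr(\mu\ge e^{-1/\lambda})\ge\lambda^2\big\},\qquad \sup\emptyset=0 .$$

It is positive for every $\nu\ne\delta_0$. Our main result shows that this number governs growth (see Appendix B.2).

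**Theorem 1.** For every mandate $\nu$, every voluntary and locally efficient scheme, and every $t\ge1$,

$$c\big(\sqrt t+\lambda_\nu t\big)\le\mathbb E\log N_t\le\log\mathbb EN_t\le C\big(\sqrt t+\lambda_\nu t\big).$$

**Discussion** The table lists the long-run consequences for $\varepsilon\le1/e$. Its first two rows follow directly from (1).

| Regime | $\log\mathbb EN_t$ |
|---|---|
| Unconditional pooling | $t$ |
| A mandate with $\mathbb E\mu=\varepsilon$ and no further deals | $\varepsilon t$ |
| Voluntary deals only | $\Theta(\sqrt t)$ |
| Voluntary deals, and all data shared in a fraction $\varepsilon$ of meetings | $\Theta(\sqrt\varepsilon\,t)$ |
| Voluntary deals, and a fraction $\varepsilon$ shared in all meetings | $\Theta(t/\log(1/\varepsilon))$ |

A small mandate achieves far more than the data it moves would suggest. It keeps the firms close enough in size for voluntary deals to continue.

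The design of the mandate also matters. If $\mathbb E\mu=\varepsilon$, every $\lambda$ in the definition of $\lambda_\nu$ satisfies $\varepsilon\ge\lambda^2e^{-1/\lambda}\ge e^{-3/\lambda}$. Hence $\lambda_\nu\le3/\log(1/\varepsilon)$. *Among mandates with a given mean, requiring the same fraction in every meeting maximizes the growth exponent up to a constant factor.*

For intuition, suppose that the log-sizes are spread over a range of length $w$. A firm then meets a comparable partner at rate about $1/w$, which is also the speed of the population. Without regulation, the range grows as the population advances, giving $w\approx\sqrt t$. A mandate stops the spreading at $w\approx1/\lambda_\nu$. The main difficulty in the proof is to show that the firms cannot remain in a narrow group that moves faster.

## 5 Data sharing without regulation

We next describe how data is distributed when $\nu=\delta_0$ (see Appendix B.3).

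**Theorem 2.** Consider a voluntary and locally efficient scheme without a mandate. For $t\ge2$ and $C\log t\le z\le\sqrt t$,

$$c\,\frac{z^2}{t}\le\Pr(\log N_t\le z)\le C\,\frac{z^2}{t}.$$

**Corollary 1.** For a voluntary and locally efficient scheme without a mandate, $t^{-C}\le\mathbb EN_t^{-\beta}\le C/t$ for all large $t$. For such a scheme under any fixed mandate $\nu\neq\delta_0$, the quantity $\mathbb EN_t^{-\beta}$ decays exponentially.

One might expect local efficiency to be needed only for the lower bound on growth. In fact, the upper bound fails without it (see Appendix B.4).

**Proposition 1.** Let $\nu=\delta_0$ and $\varepsilon\in(0,1/2]$. There is a scheme in which every exchange strictly raises both current profits and $\Pr(\log N_t\ge ct/\log t)\ge1-\varepsilon$ for all large $t$.

**Discussion** By Theorem 2, there is a fixed fraction of firms whose datasets are eventually smaller than the median by a factor $e^{c\sqrt t}$, although all firms started equal. Since the average marginal cost is $a+b\,\mathbb EN_t^{-\beta}$, it approaches its floor only polynomially fast.

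Proposition 1 identifies a cause of the slowdown. A firm that takes every profitable deal moves out of reach of those behind it, and it ignores their loss. An industry in which the leaders wait can grow almost exponentially.

## 6 Data sharing between finitely many firms

In a finite industry, the same records may reach a firm along several paths. Let firm $i\in\{1,\dots,m\}$ hold a set $D_i$ of original datasets, initially $D_i=\{i\}$, so that its size is $|D_i|$. Each pair meets at rate $1/m$. Both firms receive $D_i\cup D_j$ if this lowers neither current profit. Otherwise nothing changes.

Let $t_m(\delta)$ be the first time at which at least half of the firms hold at least $m^\delta$ datasets each (see Appendix B.5).

**Theorem 3.** Fix $\gamma\in(0,1)$, $\beta\in(0,1]$ and the type of competition. There is $\delta_*>0$ such that, for every fixed $\delta\in(0,\delta_*]$, with probability tending to one as $m\to\infty$,

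$$c\,\delta^2\log^2m\le t_m(\delta)\le C\,\delta^2\log^2m .$$

**Discussion** When $\gamma=0$, every meeting ends in pooling, and all firms hold all data after time $O(\log m)$ with high probability (Boyd and Steele, 1979). Thus any fixed positive substitutability, however small, changes the order of the time needed to spread data.

## 7 Conclusion

In the random matching model, voluntary and locally efficient data sharing creates an inequality that slows further sharing. Every nonzero size-independent mandate restores exponential growth, at a rate that we determined up to a constant factor.

**Limitations and future work** The constants in our bounds do not match. The model has homogeneous data, competition within pairs, no payments and no new data collection. In particular, it does not capture how a mandate affects the incentive to collect data. Lemma 1 covers forward-looking equilibria with the stated properties, but we do not prove their existence. Our finite-population theorem covers neither partial sharing nor mandates.

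---

# Supplementary Material

- Appendix A proves deterministic estimates for evolving size distributions.
- Appendix B derives the results of the main text from them.

## A Estimates for size distributions

### A.1 Levels and flows

We may assume $\kappa\le1/2$. Put

$$\Delta=\log(1+\kappa),\qquad\alpha=\beta\Delta/3,\qquad\theta=2\Delta,\qquad J(r)=Le^{-3\alpha|r|},$$

where $L\ge1/\Delta$ is an integer constant fixed in Lemma 7. The *level* of a firm of size $n$ is $x=(\log n)/\Delta$.

Let $\psi(z)$ equal $0$ for $z\le0$, $\sin^2(\pi z/2)$ on $[0,1]$, and $1$ for $z\ge1$. For $r\ge0$,

$$\psi(z+r)-\psi(z)\le\min\big\{1-\psi(z),\ r\psi'(z)+\pi r(1-\psi(z))\big\}.\tag{2}$$

The second bound follows from concavity if $z\ge1/2$. Otherwise it follows from $\psi'\le\pi/2$ and $\psi(z)\le1/2$.

A *flow* is a family of probability measures $\rho_t$ on $[0,\infty)$ that is Lipschitz in total variation and stochastically nondecreasing in $t$. For $k\in\mathbb Z$, define

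$$f_k=\rho_t[k-1,k),\qquad T_k=\rho_t[k,\infty),\qquad U_k=\int\psi(x-k)\,d\rho_t,$$
$$A_k=\max_{j}e^{-\alpha|j-k|}f_j,\qquad B_k=\max_{j\le k}e^{-\alpha(k-j)}f_j,\qquad\Phi_k(s,t)=T_k(t)-T_k(s).$$

Thus $A_k$ measures the mass near $k$, $B_k$ measures the mass just below $k$, and $\Phi_k$ is the mass that crosses $k$. We have $T_{k+1}\le U_k\le T_k$. The function $A_k$ is continuous in $t$ with values in $(0,1]$. For integers $g\ge0$,

$$A_{k\pm g}\ge e^{-\alpha g}A_k,\qquad B_{k-g}\le e^{\alpha g}B_k,\qquad A_{k-g}\le e^{-\alpha g}A_k+e^{\alpha g}B_k.\tag{3}$$

A flow is *$\varepsilon$-regular at $k$* if, for each $z\in[k,k+1]$ and almost all times,

$$\dot T_k\ge\tfrac12f_k^2-\varepsilon,\tag{R1}$$
$$\frac d{dt}\int\psi(x-z)\,d\rho_t\le\iint\big[\psi(x+J(x-y)-z)-\psi(x-z)\big]\,d\rho_t(x)\,d\rho_t(y)+\varepsilon.\tag{R2}$$

In each lemma below, regularity is needed only up to the time $t$ in its statement. Only $x\in(z-L,z+1)$ contributes to the double integral. For such $x$,

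$$\int e^{-2\alpha|x-y|}\,d\rho_t(y)\le CA_k.\tag{4}$$

### A.2 Mass that crosses a level leaves a trace

**Lemma 2.** For each $I>0$ there is $\Gamma(I)\ge1$ with the following property. If the flow is $\varepsilon$-regular at $k$ and $\int_s^tA_k\le I$, then, for all $\tau\in[s,t]$,

$$\Phi_k(\tau,t)+B_k(\tau)\le\Gamma(I)\big(B_{k+2}(t)+\varepsilon(t-s)\big).$$

*Proof.* It suffices to treat $\tau=s$. We use a moving threshold. Put

$$z(\tau)=k+\frac1I\int_s^\tau A_k\in[k,k+1],\qquad U(\tau)=\int\psi(x-z(\tau))\,d\rho_\tau .$$

Split the partners $y$ in (R2) at distance $r_0$ from $x$. By (4), the integral of $J(x-y)$ over the distant partners is at most $Ce^{-\alpha r_0}A_k$. Choose $r_0=r_0(I)$ so that this is at most $A_k/I$. The close partners have mass at most $Ce^{2\alpha r_0}A_k$.

Apply the second bound of (2) to the distant partners and the first to the close ones. The double integral is at most

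$$\frac{A_k}I\int\psi'(x-z)\,d\rho_\tau+C_IA_k\int_{x\ge k-L}\big(1-\psi(x-z)\big)\,d\rho_\tau ,$$

where $C_I$ depends on $I$. The motion of $z$ cancels the first term. This use of the chain rule is valid because $z$ and $\psi$ are $C^1$ and the right-hand side of (R2) is continuous in the threshold and in time.

The last integral equals $T_{k-L}(\tau)-U(\tau)$, which is at most $Y(\tau):=T_{k-L}(t)-U(\tau)$. Hence $-\dot Y\le C_IA_kY+\varepsilon$, and Grönwall's inequality gives

$$Y(s)\le e^{C_II}\big(Y(t)+\varepsilon(t-s)\big).$$

Since $Y(s)\ge\Phi_k(s,t)$ and $Y(t)\le\rho_t[k-L,k+2)\le CB_{k+2}(t)$, this bounds $\Phi_k$. Finally, for $j\le k$,

$$f_j(s)\le\rho_t[j-1,k)+\Phi_k(s,t)\le Ce^{\alpha(k-j)}B_{k+2}(t)+\Phi_k(s,t),$$

which bounds $B_k(s)$. ∎

### A.3 Concentrated mass disperses

**Lemma 3.** There are $c_1>0$ and $C_1\ge1$ with the following property. Suppose that $s<t$ and

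$$A_k(t)=\Lambda,\qquad A_k(s)\le2\Lambda,\qquad B_k(t)<\Lambda,\qquad\Phi_k(s,t)\le\Lambda/4 .$$

If the flow is $(c_1\Lambda)^2$-regular at all levels in $[k,k+\alpha^{-1}\log(1/\Lambda)]$, then $t-s<C_1/\Lambda$.

*Proof.* The maximum defining $A_k(t)$ is attained at some $j>k$. Put $H=f_j(t)=\Lambda e^{\alpha(j-k)}$. Since $H\le1$, the level $j$ lies in the stated range. For $k\le i\le j$,

$$\Phi_i(s,t)\le\Phi_k(s,t)+\rho_s[k,i)\le H/4+CHe^{-\alpha(j-i)}.\tag{5}$$

Fix an integer $w\ge1$ with $Ce^{-\alpha w}\le1/4$, and let $i_0=\max(k,j-w)$. Then $\Phi_{i_0}(s,t)\le H/2$, so $\rho_\tau[i_0,j)\ge H/2$ throughout $[s,t]$. Take $c_1=1/(4w)$. By (R1) and the Cauchy–Schwarz inequality,

$$\sum_{i_0<i\le j}\dot T_i\ge\frac{H^2}{8w}-w(c_1\Lambda)^2\ge\frac{H^2}{16w}.$$

By (5), the integral of the left-hand side over $[s,t]$ is at most $CwH$. Thus $t-s\le C/H\le C/\Lambda$. ∎

### A.4 The distribution cannot rise steeply

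**Lemma 4.** There are constants $R,C_2$ with the following property. Let $\lambda>0$ and $t\ge1/\lambda$. If the flow is $\lambda^2$-regular at all levels within $R\log(2+1/\lambda)$ of $k$, then

$$A_k(t)\le C_2\big(B_k(t)+\lambda\big).$$

*Proof.* We may assume $\lambda<1$. We will choose a large integer $\ell$ and then a small $\eta>0$. Call $(k,t)$ *steep* if $B_k(t)+\lambda\le\eta A_k(t)$. We show that a steep pair is preceded by another one with at least twice the value of $A$.

Let $(k,t)$ be steep. Put $j=k-2$, $\Lambda=A_j(t)$ and $\eta'=e^{2\alpha}\eta$. By (3), $B_k(t)+\lambda\le\eta'\Lambda$. We work in the interval $[t-2C_1/\Lambda,t]$ and check at the end that all times used are nonnegative. For small $\eta$, every $s$ in this interval satisfies $\lambda^2(t-s)\le\lambda$, and also $\lambda\le c_1\Lambda$.

*Step 1: $A_j$ doubles $\ell$ times, going backward.* We construct $t=t_0>t_1>\dots>t_\ell$ such that

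$$A_j(t_i)=2^i\Lambda,\qquad t_i-t_{i+1}\le\frac{C_1}{2^i\Lambda},\qquad A_j\le2^{i+1}\Lambda\ \text{ on }[t_{i+1},t_i].$$

Given $t_i$ with $i<\ell$, let $s=t_i-C_1/(2^i\Lambda)$. Suppose that $A_j<2^{i+1}\Lambda$ on $[s,t_i]$. Then $\int_s^tA_j\le2C_1\ell$. For $\tau\in[s,t]$, Lemma 2 gives

$$\Phi_j(\tau,t)+B_j(\tau)\le\Gamma(2C_1\ell)\,\eta'\Lambda.\tag{6}$$

For small $\eta$ this is at most $\Lambda/4$, which contradicts Lemma 3 on $[s,t_i]$. We can therefore let $t_{i+1}$ be the last time in $[s,t_i]$ at which $A_j=2^{i+1}\Lambda$. The completed construction has $\int_{t_\ell}^tA_j\le2C_1\ell$, so (6) holds on $[t_\ell,t]$.

*Step 2: a lower level stays sparse.* Let $g$ be the least integer with $e^{\alpha g}\ge4C_1\ell$, and put $k'=j-g$. By (3) and (6), for small $\eta$,

$$\int_{t_\ell}^tA_{k'}\le\frac12+2C_1e^{\alpha g}\,\Gamma(2C_1\ell)\,\eta'\le1 .$$

Apply Lemma 2 at $k'$ with $I=1$. Since $k'+2=k-g$ and $e^{\alpha g}\le C\ell$, it gives, together with (3),

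$$B_{k'}(t_\ell)+\lambda\le C\ell\,\eta\Lambda,\qquad A_{k'}(t_\ell)\ge\frac{2^\ell\Lambda}{C\ell}.$$

Here $C$ depends on neither $\ell$ nor $\eta$. Fix $\ell$ so large that these bounds make $(k',t_\ell)$ steep and give $A_{k'}(t_\ell)\ge2A_k(t)$. Then fix $\eta$ to satisfy the smallness requirements above and $4C_1\eta'\le1$.

*Step 3: iteration.* The successive intervals have total length at most $4C_1e^{2\alpha}/A_k(t)\le4C_1\eta'/\lambda\le t$. Thus all times are nonnegative. After at most $1+\log_2(1/\lambda)$ repetitions, some value of $A$ exceeds $1$, which is impossible.

Each repetition moves down $g+2$ levels, and Lemma 3 looks at most $\alpha^{-1}\log(1/\lambda)$ levels up. Hence a constant $R$ covers all levels used. The original pair is therefore not steep, and we can take $C_2=1/\eta$. ∎

**Lemma 5.** There is $C_3\ge2$ with the following property. Assume the regularity of Lemma 4, and let $t\ge2/\lambda$ and $B_{k+2}(t)\le\lambda$. Then $A_k\le C_3\lambda$ on $[t-1/(C_3\lambda),t]$.

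*Proof.* As long as $t-s\le1/\lambda$ and $\int_s^tA_k\le1$, Lemma 2 gives $B_k(s)\le2\Gamma(1)\lambda$. Lemma 4 then gives $A_k(s)\le C_3\lambda$ for a constant $C_3\ge2$. So the integral cannot reach $1$ before $t-s=1/(C_3\lambda)$. ∎

### A.5 Bounds on the two tails

For $\lambda\in(0,1]$, define

$$v_k(t)=k+\frac{U_k(t)}\lambda+\frac{\log U_k(t)}\theta .$$

**Lemma 6.** Let $t\ge2/\lambda$ and $v_j(t)\le v_k(t)$ for all $j\le k$. Suppose that the flow is $3\lambda^2$-regular at all levels within $2+R\log(2+1/\lambda)$ of $k$, and that it is $3\lambda^2T_{k-L}(t)$-regular at $k$. Then, for constants $c_4\in(0,1]$ and $C$,

$$v_k(t)\le v_k(t-c_4/\lambda)+C.$$

*Proof.* At time $t$, for each integer $r\ge0$,

$$\frac{U_{k-r}-U_k}\lambda+\frac1\theta\log\frac{U_{k-r}}{U_k}\le r .$$

Both terms are nonnegative. Therefore $f_{k-r}\le U_{k-r-2}-U_k\le\lambda(r+2)$, which gives $B_k(t)\le C\lambda$. Also, $T_{k-L}(t)\le U_{k-L-1}(t)\le CU_k(t)$.

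Apply Lemma 5 at $k-2$, with $C\lambda$ in place of $\lambda$. It gives $A_k\le C\lambda$ on $[t-c/\lambda,t]$. On this interval, (R2) and (4) yield

$$\dot U_k(s)\le CA_k(s)\,\rho_s[k-L,k+1)+3\lambda^2T_{k-L}(t)\le C\lambda\min\{\lambda,U_k(t)\}.$$

For small $c_4$, it follows that $U_k(t)-U_k(t-c_4/\lambda)\le\frac12\min\{\lambda,U_k(t)\}$. So $v_k$ changes by at most $\frac12+\theta^{-1}\log2$. ∎

For the lower tail, put $F_k=1-T_k$. If $k\ge1$ and (R1) holds at levels $1,\dots,2k$, then

$$F_k(t)\le\frac{16k^2}t+2\varepsilon t.\tag{7}$$

Indeed, $Y=\sum_{j=1}^{2k}F_j$ satisfies $kF_k\le Y\le2kF_{2k}$ and

$$\dot Y\le-\frac{F_{2k}^2}{4k}+2k\varepsilon\le-\frac{Y^2}{16k^3}+2k\varepsilon .$$

Comparison gives $Y(t)\le16k^3/t+2k\varepsilon t$.

## B Proofs

### B.1 Proof of Lemma 1

In the first two schemes, individual rationality gives
$$\sigma(d'^{-\beta}-S'^{-\beta})\le d^{-\beta}-S^{-\beta}\le d^{-\beta},$$
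so we can take $M=1$.

For full sharing, let $n\ge n'$, $\bar n=n+n'$ and $\mu<1$; the case $\mu=1$ is immediate. The ratio of the cost reductions is

$$\frac{d^{-\beta}-\bar n^{-\beta}}{d'^{-\beta}-\bar n^{-\beta}}=\frac{n'\int_0^1(\bar n-(1-\mu)n'u)^{-1-\beta}\,du}{n\int_0^1(\bar n-(1-\mu)nu)^{-1-\beta}\,du}\in\big[(n'/n)^{2+\beta},1\big].$$

Both firms gain when $(n'/n)^{2+\beta}>\sigma$, which proves local efficiency.

For partial sharing, suppose that $S,S'<n+n'$. A further exchange can lower both costs by the same small amount. Since $\sigma<1$, it raises both profits, contradicting Pareto optimality. The same argument applies to the third scheme, whose continuation values are nondecreasing.

It remains to show that the third scheme is voluntary. Against a rival that arrives with $n'$ units, no firm earns more than $\bar\Pi(n')=(\omega+\sigma bn'^{-\beta})^2$. A firm of size $n$ that never shares again falls short of $\bar\Pi$ by at most $2b(\omega+b)n^{-\beta}$ in each meeting. Its discounted number of meetings, including the current one, is $1+1/r$.

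A firm that accepts the current deal falls short of $\bar\Pi$ by at least $2b\omega\sigma(n'^{-\beta}-S'^{-\beta})$ in this meeting alone. The law of its future partners does not depend on its choice. Acceptance therefore implies the voluntariness condition with $M=(1+1/r)(\omega+b)/\omega$. ∎

### B.2 Proof of Theorem 1

Let $\rho_t$ be the law of the level $X_t=(\log N_t)/\Delta$. By (1), it is a flow. If two firms with levels in $[k-1,k)$ meet, one of them multiplies its size by at least $1+(1+\kappa)^{-1}\ge1+\kappa$. It therefore rises by at least one level. By symmetry, (R1) holds everywhere with $\varepsilon=0$.

Since $S\le n+n'$, applying (1) to truncated powers gives

$$\mathbb EN_t^p\le e^{(2^p-1)t},\qquad p=1,2,3.\tag{8}$$

**Lower bound** Let $\bar x=\mathbb EX_t$. By the observation above, $\dot{\bar x}\ge\frac12\sum_kf_k^2$. At least half of the mass lies in $[0,2\bar x]$, so $\sum_kf_k^2\ge1/(4(2\bar x+1))$. Integration gives $\bar x\ge c\sqrt t$ for $t\ge1$.

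Now take $\lambda\in(0,1]$ with $\Pr(\mu\ge e^{-1/\lambda})\ge\lambda^2$, and let $w=\lceil2/(\Delta\lambda)\rceil$. For an independent copy $X_t'$,

$$\Pr(|X_t-X_t'|\le w)\le(2w+1)\sum_kf_k^2 .$$

If this probability is at least $1/2$, then $\dot{\bar x}\ge c\lambda$. Otherwise, $\Pr(X_t'>X_t+w)\ge1/4$. In such a meeting, with probability at least $\lambda^2$, the mandate alone raises the first firm's log-size by at least $1/\lambda$. Again $\dot{\bar x}\ge c\lambda$. Hence $\bar x\ge c\lambda_\nu t$.

The middle inequality of the theorem is Jensen's inequality.

**Upper bound** We first bound the outcome of one meeting.

**Lemma 7.** For a sufficiently large constant $L$, firms at levels $x,y$ with sizes $n,n'$ satisfy

$$S\le ne^{\Delta J(x-y)}+C\mu^\beta\max(n,n').$$

*Proof.* If $n\ge n'$, then $\log(S/n)\le n'/n\le(n'/n)^\beta\le\Delta J(x-y)$.

Otherwise, put $q=d/d'\le\min(1,n/n'+\mu)$. The partner's voluntariness gives $(S/d)^{-\beta}\ge1-Mq^\beta/\sigma$. If $Mq^\beta/\sigma\le1/2$, this yields $\log(S/d)\le Cq^\beta$. If not, $q$ is bounded below, and the same bound follows from $S/d\le1+1/q$. Thus

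$$S\le(n+\mu n')\exp\big(C(n/n')^\beta+C\mu^\beta\big).$$

Taking $L\ge C/\Delta$ proves the claim. ∎

Fix $t_*\ge1$ and put

$$G=\sqrt{t_*}+\lambda_\nu t_*,\qquad K=\max(1,2\theta/\beta),\qquad\lambda=2KG/t_* .$$

If $\lambda$ exceeds a small constant $\lambda_0\le1$, then $G\ge ct_*$ and (8) proves the upper bound. So assume $\lambda\le\lambda_0$. Since $\lambda/K>\lambda_\nu$, we have $\mu^\beta\le e^{-2\theta/\lambda}$ except with probability at most $\lambda^2$.

We estimate the error in (R2) at a level $i$. A meeting contributes only if $\max(x,y)>i-L$, because $S\le2\max(n,n')$. For $z\in[i,i+1]$, the function $n\mapsto\psi((\log n)/\Delta-z)$ has Lipschitz constant at most $Ce^{-\Delta i}$. We bound the contribution of each meeting with exceptional $\mu$ by $1$ and use Lemma 7 for the others. By monotonicity of the flow, up to any time $t$ the error is at most

$$\varepsilon_i=2\lambda^2T_{i-L}(t)+Ce^{-2\theta/\lambda}\sum_{l\ge i-L-1}e^{\Delta(l-i)}U_l(t).\tag{9}$$

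Let $V(t)=\max_kv_k(t)$. The maximum is attained, by (8) with $p=3$. If $k$ attains it, then

$$U_l(t)\le e^{\theta/\lambda}e^{\theta(k-l)}U_k(t)\qquad\text{for all }l.$$

Since $\theta=2\Delta$, the second term of (9) is at most $Ce^{-\theta/\lambda}e^{\theta(k-i)}U_k(t)$. For $|i-k|\le2+R\log(2+1/\lambda)$ and small $\lambda_0$, this is at most $\lambda^2U_k(t)$. Both regularity assumptions of Lemma 6 therefore hold, and

$$V(t)\le V(t-c_4/\lambda)+C\qquad\text{for }t\ge2/\lambda .$$

For $t\le2/\lambda$, Markov's inequality and (8) give $V(t)\le1/\lambda+\theta^{-1}\log\mathbb EN_t^2\le C/\lambda$. Hence

$$V(t_*)\le C(1/\lambda+\lambda t_*)\le CG.$$

Finally, $U_k\le\min\{1,e^{2\Delta(V-k)}\}$, so

$$\mathbb EN_{t_*}\le C\sum_ke^{\Delta k}U_k(t_*)\le Ce^{\Delta V(t_*)}\le e^{CG}.\qquad∎$$

### B.3 Proofs of Theorem 2 and Corollary 1

Without a mandate, Lemma 7 shows that the flow is $0$-regular at every level. The upper bound of Theorem 2 follows from (7).

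For the lower bound, Theorem 1 and Markov's inequality give a constant $C_5$ such that $F_k(t)\ge1/2$ whenever $t\ge1$ and $k\ge C_5\sqrt t$. For a large constant $K$, put

$$r(k,t)=k-K-K\log t,\qquad P(k,t)=\frac{r(k,t)_+^2}{Kt}.$$

Call $(k,t)$ *bad* if $t\ge1$ and $F_k(t)<\min\{1/2,P(k,t)\}$. It suffices to show that there are no bad pairs. A bad pair satisfies $0<r\le k<C_5\sqrt t$ and $k>K$. For large $K$, it therefore has $t>2$. The constants below do not depend on $K$.

Suppose that there is a bad pair at time $t$. Take the least bad level $k$, and put $\xi=r/(Kt)\le C_5/K$. For $j<k$ we have $F_j(t)\ge P(j,t)$, so convexity gives $F_k(t)-F_j(t)\le2\xi(k-j)$. Hence $B_k(t)\le C\xi$.

Apply Lemma 5 at $k-2$ with $\lambda=C\xi+2/t$, and put $\tau=1/(C_3\lambda)$. Then

$$c\le\tau\le\frac t2,\qquad\frac\tau t\ge\frac c{1+r/K},\qquad\int_{t-\tau}^tA_{k-2}\le1 .$$

Lemma 2 with $\varepsilon=0$ now gives

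$$F_{k-2}(t-\tau)\le F_k(t)+C\xi<P(k,t)+C\xi\le C/K.$$

On the other hand, $r(k-2,t-\tau)\ge r-2+K\tau/t$. The function $(r,t)\mapsto r_+^2/t$ is jointly convex, so

$$P(k-2,t-\tau)\ge P(k,t)+\xi\Big(-4+(2K+r)\frac\tau t\Big)\ge P(k,t)+\xi(cK-4).$$

For large $K$, the pair $(k-2,t-\tau)$ is therefore bad. Finitely many repetitions produce a bad pair with time in $[1,2]$, a contradiction. This proves Theorem 2. ∎

For the corollary without a mandate, (7) gives

$$\mathbb EN_t^{-\beta}\le\sum_{k\ge1}e^{-\beta\Delta(k-1)}F_k(t)\le C/t.$$

Theorem 2 with $z=C\log t$ gives the lower bound.

With a mandate, fix $\lambda\in(0,1]$ such that $\Pr(\mu\ge e^{-1/\lambda})\ge\lambda^2$, and let $t\ge2$. Theorem 1 bounds the second moment of $\log N_{t/2}$ by a constant times its squared mean. By the Paley–Zygmund inequality, $\Pr(\log N_{t/2}\ge c\lambda t)\ge c'$ for a constant $c'>0$.

Put $z=\exp(c\lambda t-1/\lambda)$. During $[t/2,t]$, the mandate lifts each firm of size below $z$ to size at least $z$ at rate at least $c'\lambda^2$. Hence $\mathbb EN_t^{-\beta}\le z^{-\beta}+e^{-c'\lambda^2t/2}$. ∎

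### B.4 Proof of Proposition 1

Choose $q\in(1,3/2]$ with $q^{-\beta}>\sigma$. Divide time into rounds $r=0,1,\dots$ of length $\tau_r=6\log(2(r+1)^2/\varepsilon)$. In round $r$, an exchange takes place only between a firm of size $q^r$ and a firm of size $q^r$ or $q^{r+1}$. Both multiply their sizes by $q$.

This is feasible because $q(q-1)\le1$. Both firms gain because their cost reductions differ by a factor of at most $q^\beta<1/\sigma$.

Let $g_0,g_1$ be the fractions of firms with sizes $q^r,q^{r+1}$. During round $r$,

$$\dot g_0=-g_0(g_0+g_1),\qquad\dot g_1=g_0^2 .$$

Suppose that $g_0+g_1\ge1/2$ at the start of the round, so that $g_0/2+g_1\ge1/4$. The latter quantity is nondecreasing while $g_0\ge g_1$. From the first moment at which $g_1\ge g_0$, we therefore have $g_1\ge1/6$. Thus $g_0+g_1\ge1/6$ throughout the round.

The mass left at size $q^r$ is at most $e^{-\tau_r/6}=\varepsilon/(2(r+1)^2)$. All other participants have size $q^{r+1}$ or $q^{r+2}$ and enter the next round. The losses sum to less than $\varepsilon\le1/2$, which justifies the supposition by induction. For large $t$, at least $ct/\log t$ rounds are complete. ∎

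### B.5 Proof of Theorem 3

Firms of sizes $n\ge n'$ whose union has size $\bar n$ pool only if

$$(1-\sigma)\bar n^{-\beta}\le n^{-\beta}-\sigma n'^{-\beta}.$$

With or without overlap, this requires $n'/n>q_0:=\sigma^{1/\beta}$. For disjoint datasets, the rule is the full sharing scheme of Lemma 1.

Choose $p\ge1$ with $2(1+q_0)^{-p}\le1$. Put $\zeta=1/(4(p+1))$ and $\delta_*=\zeta/8$. We work up to time $\log^3m$.

*Step 1: overlaps are rare.* Call a firm *small* if $|D_i|\le m^\zeta$. For each original dataset $o$, let

$$Z_o=\sum_{i\text{ small},\ o\in D_i}|D_i|^{-p},\qquad Z_o(0)=1 .$$

By the choice of $p$, pooling disjoint sets cannot increase $Z_o$. An increase requires a small holder $i$ of $o$ to pool with an overlapping small firm. The increase is then at most $|D_i|^{-p}\le Z_o$.

Stop the process when some $Z_o$ exceeds $m^{1/4}$. Until then, each dataset has at most $m^{1/4+p\zeta}$ small holders. Each small firm thus overlaps with at most $m^{1/4+(p+1)\zeta}=m^{1/2}$ small firms. The drift of $Z_o^8$ is at most

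$$\sum_{i\text{ small},\ o\in D_i}m^{-1/2}\cdot8(2Z_o)^7|D_i|^{-p}=2^{10}m^{-1/2}Z_o^8 .$$

For large $m$, the stopped process therefore has $\mathbb EZ_o^8\le2$ at time $\log^3m$. By Markov's inequality and a union bound, it stops with probability at most $2/m$.

*Step 2: a regular flow.* Let $\hat\rho_t$ be the empirical distribution of levels. Put $h=m^{-1/6}$ and

$$\rho_t=\frac1h\int_t^{t+h}\hat\rho_s\,ds .$$

This is a flow, and it lies stochastically between $\hat\rho_t$ and $\hat\rho_{t+h}$.

For each $n\le m$, take the fraction of firms of size at least $n$ and subtract its initial value and integrated drift. The result is a martingale with jumps at most $2/m$ and predictable quadratic variation at most $2(\log^3m)/m$.

We use the martingale Bernstein inequality (Shorack and Wellner, 1986, Appendix B). A martingale started at zero, with jumps at most $w$ in absolute value and predictable quadratic variation at most $v$, leaves $[-u,u]$ with probability at most $2\exp(-u^2/(2v+2wu))$. So, with probability tending to one, all $m$ martingales stay within $m^{-1/3}$. A Poisson tail bound also shows that, with probability tending to one, every interval of length $h$ contains at most $2mh$ meetings.

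Assume these events and that the process of Step 1 does not stop. Let $\varphi$ be a nondecreasing function of size, with values in $[0,1]$, that is constant from $q_0m^\zeta$ onward. Then $\rho_t$ satisfies (1) for this $\varphi$ and the full sharing scheme, up to three errors.

- The martingale error is at most $2m^{-1/3}/h$, since $\varphi$ is a constant plus a combination of threshold indicators with total weight at most one.
- Only pairs of small firms contribute to the drift. Treating all of them as disjoint, and adding the pairs $(i,i)$, changes it by $O(m^{-1/2})$.
- Replacing $\hat\rho_s$ by $\rho_t$, for $s\in[t,t+h]$, changes the drift by $O(h)$.

By Appendix B.2 with $\mu=0$, the flow is therefore $\varepsilon$-regular, with $\varepsilon=O(m^{-1/6})$, at all levels up to $\zeta\log m/(2\Delta)$.

*Step 3: the lower bound on $t_m(\delta)$.* Let $k_0=\lfloor\delta\log m/\Delta\rfloor-1$ and $\lambda=K/k_0$, where $K$ is a large constant. Put $V(t)=\max_{k\le k_0}v_k(t)$. Since $V\ge v_{-1}=1/\lambda-1$, a maximizing level satisfies

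$$U_k(t)\ge e^{-\theta(k_0+1)}\ge m^{-2\delta}.$$

As $2\delta<1/6$, we have $\varepsilon\le\lambda^2U_k(t)$ for large $m$. All levels within $O(\log\log m)$ of $k$ lie in the regular range. Hence Lemma 6 applies for $t\ge2/\lambda$.

As in (8), the expectation of $m^{-1}\sum_i|D_i(t)|^2$ is at most $e^{3t}$. With probability at least $1-e^{-1/\lambda}$, this average is at most $e^{10/\lambda}$ at time $3/\lambda$. On this event, $V\le C/\lambda$ on $[0,2/\lambda]$.

Iterating Lemma 6 gives $V(\lambda^{-2})\le C/\lambda\le k_0/2$ for large $K$. So $U_{k_0}(\lambda^{-2})\le e^{-\theta k_0/2}\to0$. This quantity bounds the fraction of firms of size at least $m^\delta$ at time $\lambda^{-2}$. Therefore $t_m(\delta)\ge k_0^2/K^2\ge c\,\delta^2\log^2m$.

*Step 4: the upper bound on $t_m(\delta)$.* Let $k=k_0+2$, so that $e^{\Delta k}\ge m^\delta$. For large $m$, the levels up to $2k$ lie in the regular range. At $t=64k^2$, inequality (7) gives $F_k(t)\le1/4+o(1)$. Hence $t_m(\delta)\le64k^2+h\le C\,\delta^2\log^2m$. ∎
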